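# Convex lifts of polynomial degree for perfect matching

Claude

*Autonomous unpublished manuscript*

## Abstract

We measure a convex lift of a polytope by its dimension and by the degree of its algebraic boundary. Both are polynomially bounded by the size of a linear or semidefinite lift. The perfect matching polytope of $K_n$, for which those sizes are exponential, has an exact convex lift of dimension $O(n^4)$ and degree $O(n^{27})$. Polynomial bounds also hold for every matroid intersection polytope. The defining polynomials are explicit sums of exponentially many terms, and we do not show that they can be evaluated efficiently. For exact convex lifts of the cut and traveling salesman polytopes, dimension plus degree is $2^{\Omega(n)}$ and $2^{\Omega(\sqrt n)}$, respectively. Finally, every convex lift of the matching polytope of dimension at most $\exp(n^{1/10})$ has an affine slice that approximates a matching polytope on $n^{\Omega(1)}$ vertices.

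## 1 Introduction

Linear and semidefinite lifts do not distinguish perfect matching from NP-hard problems. Both have exponential size for the matching polytope, by theorems of Rothvoß [19] and OpenAI [15]. This leaves open whether the obstruction lies in those two cones or in convex lifting itself. We study arbitrary convex lifts, under a measure that extends both notions of size. In this measure matching is polynomial, while maximum cut remains exponential.

For even $n\ge4$, let $E_n$ be the edge set of $K_n$ and let $P_n\subseteq\mathbb R^{E_n}$ be its perfect matching polytope. Edmonds [5] described $P_n$, within the affine space of the degree equations, by

$$x_e\ge0\quad(e\in E_n),\qquad x(\delta(U))\ge1\quad(|U|\text{ odd}).\tag{1.1}$$

A *convex lift* of a polytope $P$ is a closed convex set $Q$ together with an affine map sending $Q$ exactly onto $P$. Its *degree* is the least degree of a nonzero polynomial on $\operatorname{aff}Q$ that vanishes on the relative boundary of $Q$, and is infinite if there is none.

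The degree of $P$ itself is its number of facets. A slice of the orthant $\mathbb R_+^r$, of the cone of $r\times r$ PSD matrices, or of the hyperbolicity cone of a degree-$r$ polynomial has degree at most $r$ (Lemma 4.1). Thus degree is the common generalization of the number of inequalities in a linear program and the matrix order in a semidefinite program.

**Theorem 1.1.** *For every even $n\ge4$, the polytope $P_n$ has a compact convex lift of dimension $O(n^4)$ and degree $O(n^{27})$. Within its affine hull, the interior of the lift is the solution set of $O(n^4)$ strict polynomial inequalities whose degrees sum to $O(n^{27})$.*

The theorem bounds the number of variables, the number of inequalities and their degrees. It does not bound the number of monomials. Whether the polynomials can be chosen to have small arithmetic circuits remains open.

### 1.1 Exact lifts of matroid and cut polytopes

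Suppose that $P$ is described within its affine hull by affine inequalities $\ell_j\ge0$. Its slack matrix has entries $\ell_j(v)$, with $v$ ranging over the vertices. A *rectangle cover* is a family of product sets whose union is the set of pairs $(j,v)$ with $\ell_j(v)>0$. Theorem 1.1 is an instance of the following result.

**Theorem 1.2 (Lifts from rectangle covers).** *Let $P$ be a polytope of positive dimension, described by $F$ inequalities. Suppose that its slack matrix has entries in $\{0\}\cup[1,\Delta]$ and has a cover by $k$ rectangles. Then $P$ has a compact convex lift of dimension at most $\dim P+k$ and degree*

$$O\big(\Delta k^6\log^2(2kF\Delta)\big).$$

*Its relative interior is defined by at most $2k$ strict polynomial inequalities, and the sum of their degrees obeys the same bound.*

**Corollary 1.3 (Matroid intersection).** *The polytope of common independent sets of any two matroids on $n$ elements has a convex lift of dimension $O(n^2)$ and degree $O(n^{15})$.*

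Polynomial bounds do not hold for all $0/1$ polytopes. Let $\mathrm{COR}_n=\operatorname{conv}\{vv^{\mathsf T}:v\in\{0,1\}^n\}$.

**Theorem 1.4 (Cuts and tours).** *Every convex lift of $\mathrm{COR}_n$ of dimension $D$ and degree $r$ satisfies*

$$(r+3)\sqrt{D+1}\ \ge\ \frac{2^{n/42}}{80n}.$$

*Consequently $D+r=2^{\Omega(n)}$ for convex lifts of the cut polytope of $K_n$, and $D+r=2^{\Omega(\sqrt n)}$ for convex lifts of its traveling salesman polytope.*

### 1.2 Slices of arbitrary lifts

Lifting reduces the algebraic degree of the matching polytope, but it cannot remove its shape. The next theorem makes no assumption on the boundary of the lift.

**Theorem 1.5 (Matching slices).** *There is a constant $C$ with the following property. Let $Q$ be a convex lift of $P_n$ of dimension $D$, let $m\ge4$ be even, and let $0<\varepsilon<1$. If*

$$n\ \ge\ C\varepsilon^{-1}m^6\big(m\log m+\log(Dn)\big)^2,\tag{1.2}$$

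*then there is an injective affine map $\Psi:\mathbb R^{E_m}\to\operatorname{aff}Q$ such that $\Psi^{-1}(Q)$ contains $P_m$ and each of its points satisfies the inequalities (1.1) for $K_m$ up to an additive error $\varepsilon$.*

Lower bounds for a class of lifts therefore reduce to lower bounds for approximate descriptions without auxiliary variables. We give one application.

**Corollary 1.6 (Convex polynomial programs).** *There is $c>0$ such that the following holds for all large even $n$. Suppose that a lift of $P_n$ is defined in $\mathbb R^D$ by $s$ inequalities $g\le0$, each $g$ being a convex polynomial of degree at most $p$. If $\log D\le n^{1/10}$, then $p^6\log(2s)\ge cn^{1/10}$.*

Here the polynomials are convex on all of $\mathbb R^D$. In Theorem 1.1, convexity is required of the feasible set.

### 1.3 History and the role of exactness

Yannakakis [23] introduced rectangle covers as a lower bound on the size of linear lifts, and noted that matching has a cover of size $O(n^4)$. Theorem 1.2 turns such a cover into a construction. Fiorini, Massar, Pokutta, Tiwary and de Wolf [8] proved exponential bounds for linear lifts of $\mathrm{COR}_n$, and Lee, Raghavendra and Steurer [13] proved the first superpolynomial semidefinite bounds. Recent work of Kothari and Lin [12] and of Pelleriti and Pokutta [17] gives much stronger semidefinite bounds, also for approximations. The latter implies the bound $2^{\Omega(n)}$ for semidefinite lifts of $\mathrm{COR}_n$, and nearly exponential bounds for explicit matroid polytopes.

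These results do not cover general lifts of low degree. Convex semialgebraic sets need not have semidefinite lifts [21], and neither need hyperbolicity cones [16]. The earlier arguments based on algebraic boundaries [7, 9] give lower bounds that are at most logarithmic in the number of facets.

Grötschel and Henk [10] and Bosse, Grötschel and Henk [3] studied descriptions of polytopes by few polynomial inequalities. Without lifting, the degrees must sum to at least the number of facets. Virtual extended formulations take another route around the linear lower bounds, by allowing Minkowski differences [1].

Exactness is essential in Theorems 1.1 and 1.4. Rescale each slack to an affine function $z_j$ with range $[-1,1]$ on $P$. For even $p$, the convex inequality $\sum_jz_j^p\le F$ holds on $P$ and forces $|z_j|\le F^{1/p}$; compare Barvinok [2]. Hence the positively shifted odd-cut inequalities of [15] can be enforced in polynomial degree for an elementary reason. Our construction concerns shift zero. Likewise, Theorem 1.4 uses inequalities with exponentially large coefficients and says nothing about constant-factor approximation.

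### 1.4 Proof strategy and reusable ingredients

For Theorem 1.2 we introduce one variable $y_b$ for each rectangle. A bound on $\sum_j(y_b/\ell_j)^p$, summed over the rows of the rectangle, is a convex constraint where the slacks are positive. It forces $y_b$ to vanish whenever one of those slacks does, so facets of $P$ no longer lift to boundary hypersurfaces. However, the sum has exponentially many denominators. Section 2 replaces each reciprocal by a truncated geometric series whose denominator depends only on $y$ and is shared by all rows. Section 3 restores convexity with a simple additional term.

Section 4 averages lifted vertices of $\mathrm{COR}_n$ over the level sets of a random subset sum. A second-moment calculation of the kind used for subset-sum hashing [11] shows that exponentially many consecutive averages lie near one quadratic curve. Between them, the curve violates hypermetric inequalities [4]. It therefore crosses the boundary exponentially often.

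Sections 5 and 6 prove Theorem 1.5. They build on the averages over edge-count tables in [15, Appendix A], which are approximately polynomial in the counts. Razborov [18] used a related phenomenon for set intersections. We prove a smoothing estimate that is uniform in the number of cells. We then use rare, large tables to dominate all nonlinear terms of the polynomial. The interpolation nodes are those of Špalek's dual polynomial for OR [22].

**Notation.** We write $[k]=\{1,\dots,k\}$, and $y>0$ means that all coordinates of $y$ are positive. Finite sets carry uniform probability. Logarithms are natural, and implicit constants are absolute.

## 2 Reciprocals with a common denominator

We construct an approximation to $y_b/a$ that is a polynomial in $a$. It is accurate whenever $a$ is comparable to the largest of a specified set of coordinates of $y$. The estimates hold for all ratios between those coordinates, as is needed near the faces of a polytope.

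Fix integers $k\ge1$ and $N\ge2$ and a real $\Delta\ge1$, and put $L=(\Delta+1)k^3$. Let $I\subseteq[k]$ and $b\in I$. For $y>0$ in $\mathbb R^k$, write

$$u_c=y_c+y_b,\qquad \mu=\max_{c\in I}u_c,\qquad Z_b=\prod_{c,c'\in[k]}(ku_c+u_{c'}).$$

For $a\in\mathbb R$, define

$$R=\frac1L\sum_{c\in I}\frac1{u_c}\prod_{c'\in I}\frac{ku_c}{ku_c+u_{c'}},\qquad w_{I,b}(a,y)=y_bR\sum_{i=0}^{N-1}(1-aR)^i.\tag{2.1}$$

The approximation will be used on the convex cone

$$\Omega_I=\Big\{(a,y):\ y>0,\ \ \tfrac14\max_{c\in I}y_c<a<(\Delta+1)\sum_{c\in I}y_c\Big\}.$$

**Lemma 2.1 (Truncated reciprocals).** *The function $w=w_{I,b}$ has the following properties.*

1. *It is homogeneous of degree zero in $(a,y)$, and $Z_b^Nw$ is a polynomial.*
2. *On $\Omega_I$, the quantity $\sigma=aR$ lies in $(1/(24L),1)$, and*
$$w=\frac{y_b}{a}\big(1-(1-\sigma)^N\big).$$
3. *If $N\ge24L$, $y_b=\max_{c\in I}y_c$ and $a\le y_b/4$, then $w\ge2$.*

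*Proof.* The summand indexed by $c$ in $LR$ equals

$$\frac{k^{|I|}u_c^{|I|-1}}{\prod_{c'\in I}(ku_c+u_{c'})}.\tag{2.2}$$

It is homogeneous of degree $-1$ and its denominator divides $Z_b$. This proves the first assertion.

In the product in (2.1), every factor is at most one. Keeping only a factor with $u_{c'}=\mu$ bounds each summand by $k/\mu$. A summand with $u_c=\mu$ is at least $(1+1/k)^{-k}/\mu$. Thus

$$\frac1{3L\mu}\le R\le\frac{k^2}{L\mu}.\tag{2.3}$$

Since $b\in I$, we have $\mu\le2\max_{c\in I}y_c$. On $\Omega_I$ it follows that $\mu/8<a<(\Delta+1)k\mu$. Equation (2.3) gives the range of $\sigma$, and summing the geometric series gives the second assertion.

For the third, $\mu=2y_b$, so $1/(6L)\le y_bR\le1$. Also $1-aR\ge1-y_bR/4>0$. Therefore

$$w\ge4\big(1-(1-y_bR/4)^N\big)\ge4\big(1-e^{-N/(24L)}\big)\ge2.\qquad\square$$

**Lemma 2.2 (Almost convexity).** *Let $p\ge2$ be even, and suppose that*

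$$\xi:=14(kpN)^2e^{-(N-2)/(24L)}\le\tfrac12.$$

*Along any affinely parametrized segment in $\Omega_I\cap\{y_b=1\}$, the function $\varphi=(w_{I,b}/2)^p$ satisfies*

$$\ddot\varphi\ \ge\ -6p\,2^p\xi\sum_{c=1}^k\frac{\dot u_c^2}{u_c^3}.$$

*Proof.* Put $\alpha=\dot a/a$, $\nu=\max_{c\in I}|\dot u_c|/u_c$ and $\tau=\max(|\alpha|,\nu)$. By (2.2), $\sigma$ is a sum of positive terms. Each is a constant times a product of at most $2k$ positive affine functions or their reciprocals. Each of these affine functions has logarithmic derivative at most $\tau$ in absolute value. Since $\sigma<1$,

$$|\dot\sigma|\le2k\tau,\qquad|\ddot\sigma|\le(4k^2+2k)\tau^2\le6k^2\tau^2.$$

Let $\chi(\sigma)=(1-(1-\sigma)^N)^p$ and $\xi_0=e^{-(N-2)/(24L)}$. On the range of $\sigma$ we have $(1-\sigma)^{N-2}\le\xi_0$, and hence

$$\chi\ge1-p\xi_0,\qquad|\chi'|\le pN\xi_0,\qquad|\chi''|\le2p^2N^2\xi_0.$$

By the chain rule, $\Theta=\chi(\sigma)$ satisfies $\Theta\ge1-\xi$, $|\dot\Theta|\le\xi\tau$ and $|\ddot\Theta|\le\xi\tau^2$.

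Now $\varphi=(2a)^{-p}\Theta$, so

$$\begin{aligned}\ddot\varphi&=(2a)^{-p}\big[p(p+1)\alpha^2\Theta-2p\alpha\dot\Theta+\ddot\Theta\big]\\&\ge(2a)^{-p}\big[p(p+1)(1-\xi)\alpha^2-3p\xi(\alpha^2+\nu^2)\big]\\&\ge-3p\xi\,(2a)^{-p}\nu^2.\end{aligned}$$

The last step uses $p\ge2$ and $\xi\le1/2$. Since $2a>1/2$ and $2a>\mu/4$, we have $(2a)^{-p}\le2^{p+1}/\mu$. Finally $\nu^2/\mu\le\sum_c\dot u_c^2/u_c^3$. $\square$

The lower bound involves neither $a$ nor $I$. One convex function of $y$ can therefore compensate for all rows of a rectangle at once.

## 3 From rectangle covers to convex lifts

We now assemble the lift. Each constraint will be convex on a polyhedral region with many facets. The constraints together force their solutions to lie in that region, so its inequalities need not be included in the description.

*Proof of Theorem 1.2.* Discard empty rectangles and inequalities that vanish identically on $P$. Write the cover as $A_b\times B_b$, $b\in[k]$, where $A_b$ is a set of rows and $B_b$ is a set of vertices. We work in $\operatorname{aff}P\times\mathbb R^k$, with coordinates $(x,y)$.

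**The lifted vertices.** For a vertex $v$, let $y(v)_b=\mathbf 1_{\{v\in B_b\}}$. Let $\widehat P$ be the convex hull of the points $(v,y(v))$. Every $B_b$ is nonempty, so $y>0$ on the relative interior of $\widehat P$.

For a row $j$, let $I_j=\{b:j\in A_b\}$, a nonempty set. Associate with $j$ the two affine functions

$$\ell_j(x),\qquad(\Delta+1)\sum_{c\in I_j}y_c-\ell_j(x).\tag{3.1}$$

Let $\mathcal A$ be the list of these $2F$ functions, and write $I(a)=I_j$ for both functions $a$ arising from $j$.

At a lifted vertex, $\ell_j\ge y_b$ for $b\in I_j$, because positive slacks are at least one. Also $\ell_j\le\Delta\sum_{c\in I_j}y_c$, because positive slacks are covered. Hence

$$a\ge y_b\quad\text{on }\widehat P\qquad(a\in\mathcal A,\ b\in I(a)).\tag{3.2}$$

Let $\Omega$ be the open convex set on which $y>0$ and $a>y_b/4$ for all $a\in\mathcal A$ and $b\in I(a)$. Both functions in (3.1) are positive there. Thus $(a(x,y),y)\in\Omega_{I(a)}$ for every $a\in\mathcal A$ and $(x,y)\in\Omega$.

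**The constraints.** Let $p$ be the least even integer with $2^p\ge4F$. Take $N=\lceil C_0L\log(2kF\Delta)\rceil$ for a large absolute constant $C_0$. Then $N\ge24L$, and the number $\xi$ of Lemma 2.2 satisfies

$$3kp\,4^p\xi\le1.\tag{3.3}$$

For $b\in[k]$ and $y>0$, define

$$f_b(x,y)=\sum_{a\in\mathcal A:\ b\in I(a)}\Big(\frac{w_{I(a),b}(a(x,y),y)}2\Big)^p+\frac1{2k}\sum_{c=1}^k\frac{y_b}{y_b+y_c}.\tag{3.4}$$

All terms are nonnegative. Put

$$Q^\circ=\{(x,y):\ y>0,\ f_b(x,y)<1\text{ for all }b\},$$

and let $Q$ be its closure.

**The projection.** On the relative interior of $\widehat P$, Equation (3.2) and Lemma 2.1(2) give $0\le w_{I(a),b}\le1$. The first sum in (3.4) is then at most $2F2^{-p}\le1/2$, and the remaining term is less than $1/2$. Therefore $Q^\circ$ is nonempty and $\widehat P\subseteq Q$.

Next, $Q^\circ\subseteq\Omega$. Given a point of $Q^\circ$ and a function $a\in\mathcal A$, choose $b\in I(a)$ with $y_b$ largest. If $a\le y_b/4$, then Lemma 2.1(3) gives $f_b\ge1$, a contradiction.

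It follows that every $\ell_j$ is nonnegative on $Q$, so $Q$ projects exactly onto $P$. Moreover $0\le y_b\le4\ell_j(x)$ for $j\in A_b$, so $Q$ is compact.

**Convexity.** Fix $b$. Regard $y$ and the values of the functions $a$ in (3.4) as independent variables, on the convex cone where $(a,y)\in\Omega_{I(a)}$ for each of these $a$. Consider a segment in this cone on which $y_b=1$.

The first sum in (3.4) has at most $2^{p-1}$ terms. The remaining term is $(2k)^{-1}\sum_c1/u_c$. Lemma 2.2 and (3.3) give

$$\ddot f_b\ \ge\ \Big(\frac1k-3p\,4^p\xi\Big)\sum_c\frac{\dot u_c^2}{u_c^3}\ \ge\ 0.$$

Since $f_b$ is homogeneous of degree zero in these variables, $y_bf_b$ is the perspective of a convex function. It is therefore convex on the cone. Composing with the affine functions $a$ shows that $y_b(f_b-1)$ is convex on $\Omega$. Hence

$$Q^\circ=\Omega\cap\{y_b(f_b-1)<0\text{ for all }b\}$$

is convex. It is also open, so it is the interior of $Q$.

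**The degree.** By Lemma 2.1(1), and because each $y_b+y_c$ divides $Z_b$, the function

$$g_b=Z_b^{Np}(1-f_b)$$

is a polynomial of degree at most $k^2Np$. Since $Z_b>0$ when $y>0$, the set $Q^\circ$ is defined by the $2k$ inequalities $y_b>0$ and $g_b>0$. Their product is nonzero and vanishes on the boundary of $Q$. Its degree is at most $k+k^3Np=O(\Delta k^6\log^2(2kF\Delta))$. $\square$

*Proof of Theorem 1.1.* The system (1.1) has at most $2^n$ rows, with integer slacks at most $n$. We use the cover from [23]. Each edge row is covered by one rectangle. For distinct edges $e,f$, take the rectangle

$$\{U:e,f\in\delta(U)\}\times\{M:e,f\in M\}.$$

An odd-cut slack is positive exactly when at least two matching edges cross the cut. These rectangles therefore form a cover with $k\le n^4$, and Theorem 1.2 applies. $\square$

*Proof of Corollary 1.3.* We may assume that the polytope is not a point. By Edmonds's theorem [6], it is described by nonnegativity and the inequalities $x(S)\le\operatorname{rk}(S)$ of both matroids. The slacks are integers at most $n$.

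Consider one of the matroids and a common independent set $J$. The slack of $S$ is positive exactly when $(J\cap S)+e$ is independent for some $e\in S\setminus J$. For a given $e$, this holds exactly when $J+e$ is independent or $J+e-f$ is independent for some $f\in J\setminus S$. Indeed, if $J+e$ is dependent, both conditions say that its unique circuit has an element outside $S$.

Each choice of $e$, or of $(e,f)$, gives one condition on $S$ and one on $J$, hence a rectangle. This standard exchange argument gives $k=O(n^2)$, and Theorem 1.2 applies. $\square$

## 4 Hashing and boundary crossings

We prove Theorem 1.4 by finding a quadratic curve that repeatedly enters and leaves the cone over the lift. We first record two facts about general convex sets.

**Lemma 4.1 (Slices).** *If an affine subspace $\mathcal L$ meets a closed convex set $Q$, then $Q\cap\mathcal L$ has degree at most that of $Q$.*

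*Proof.* Replace $\mathcal L$ by $\operatorname{aff}(Q\cap\mathcal L)$. Let $g\ne0$ vanish on the relative boundary of $Q$, and choose a relative interior point $q_0$ with $g(q_0)\ne0$. For $z\in\mathcal L$, write

$$g((1-s)z+sq_0)=s^i\big(g^*(z)+O(s)\big),$$

where $g^*$ is a nonzero polynomial on $\mathcal L$ of degree at most $\deg g$.

Let $z\in Q\cap\mathcal L$ and $z'\in\mathcal L\setminus Q$. For small $s>0$, the point $(1-s)z+sq_0$ lies in the relative interior of $Q$, while $(1-s)z'+sq_0$ lies outside $Q$. So $g$ has a zero between them. Letting $s\to0$ gives a zero of $g^*$ on $[z,z']$. If $z$ is a relative boundary point of the slice, then $z'$ can be taken arbitrarily close to $z$, and hence $g^*(z)=0$. $\square$

From now on, identify the affine hull of a $D$-dimensional lift $Q$ with $\mathbb R^D$, and put

$$K=\{t(q,1):t\ge0,\ q\in Q\}\subseteq\mathbb R^{D+1}.$$

We call $t$ the *height*. Affine functions on the polytope pull back to linear functions on $\mathbb R^{D+1}$.

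**Lemma 4.2 (Normalization).** *Given finitely many points of $Q\times\{1\}$, there is a basis of $\mathbb R^{D+1}$, contained in $Q\times\{1\}$, in which all their coordinates lie in $[-1,1]$.*

*Proof.* Add finitely many points of $Q\times\{1\}$ so that the set spans. Choose a basis from it with largest absolute determinant, and apply Cramer's rule. $\square$

In such coordinates, nonnegative vectors lie in $K$ and positive vectors lie in its interior. Below, $\nabla$ denotes the forward difference on $\mathbb Z$.

**Lemma 4.3 (Subset-sum averages).** *Let $W=\lfloor2^{n/7}\rfloor$. Let $x_1,\dots,x_n$ be independent, each a sum of seven independent uniform elements of $\{0,\dots,W-1\}$. For $\phi:\{0,1\}^n\to[-1,1]$, put*

$$\Lambda_\phi(h)=2^{-n}\sum_{v:\ \langle x,v\rangle=h}\phi(v).$$

*Then, for $j\in\{1,3\}$,*

$$\mathbb E_x\sum_h|\nabla^j\Lambda_\phi(h)|^2\le2\cdot4^jW^{-2j-1}.$$

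*Proof.* Expanding the square gives

$$\sum_h|\nabla^j\Lambda_\phi(h)|^2=4^{-n}\sum_{v,v'}\phi(v)\phi(v')\,\kappa(\langle x,v-v'\rangle),\qquad\kappa(s)=(-1)^s\binom{2j}{j+s}.$$

The diagonal contributes at most $4^j2^{-n}\le4^jW^{-7}$.

If $v\ne v'$, fix all coordinates of $x$ except one where they differ. The conditional expectation of $\kappa$ is, up to sign, a difference of order $2j$ of the probability mass function of $x_1$. That function is a convolution of seven uniform mass functions. Each has maximum $1/W$, and its first difference has $\ell_1$ norm $2/W$. Placing the differences on $2j$ distinct factors bounds the conditional expectation in absolute value by $4^jW^{-2j-1}$. $\square$

*Proof of Theorem 1.4.* We may assume that $r$ is finite. Choose $G_v\in Q\times\{1\}$ over each vertex $vv^{\mathsf T}$, and use the coordinates of Lemma 4.2. With $W$ as in Lemma 4.3, put

$$Y=7nW,\qquad N=\Big\lfloor\frac{W^{1/6}}{70n\sqrt{D+1}}\Big\rfloor.$$

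We show that $N\le r+2$. Since $W\ge2^{n/7}/2$, this implies the stated inequality. We may assume $N\ge3$.

**A nearly quadratic sequence.** Define

$$\Lambda(h)=2^{-n}\sum_{\langle x,v\rangle=h}G_v\in K,\qquad\lambda(h)=2^{-n}|\{v:\langle x,v\rangle=h\}|.$$

Apply Lemma 4.3 to the coordinates of $G_v$ and to the constant function. By Markov's inequality, some $x$ satisfies, for all $h$,

$$\|\nabla^3\Lambda(h)\|_\infty\le20\sqrt{D+1}\,W^{-7/2},\qquad|\nabla\lambda(h)|\le5W^{-3/2}.\tag{4.1}$$

Fix this $x$. All subset sums lie in $[0,Y)$, so $\lambda(h_0)\ge1/Y$ for some $h_0$ in that interval. The second bound in (4.1) gives $\lambda(h_0+i)\ge1/(2Y)$ for $0\le i\le N$.

Let $\gamma$ be the polynomial curve of degree at most two with $\gamma(i)=\Lambda(h_0+i)$ for $i=0,1,2$. Summing the first bound three times gives

$$\|\gamma(i)-\Lambda(h_0+i)\|_\infty\le\eta:=4N^3\sqrt{D+1}\,W^{-7/2}\qquad(0\le i\le N).\tag{4.2}$$

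Let $w$ be any vector whose coordinates lie in $(\eta,2\eta)$. Then $\gamma(i)+w$ lies in the interior of $K$ for $0\le i\le N$.

**Violations between integers.** For $0\le i\le N-2$, the function

$$(\langle x,v\rangle-h_0-i)(\langle x,v\rangle-h_0-i-1)$$

is affine in $vv^{\mathsf T}$ and takes values in $[0,4Y^2]$. Its pullback $F_i$ is therefore nonnegative on $K$, and

$$|F_i(z)|\le4(D+1)Y^2\|z\|_\infty.$$

Put $\eta'=4(D+1)Y^2\eta$. The values of $F_i$ at $\Lambda(h_0+i)$ and $\Lambda(h_0+i+1)$ are zero, and its value at $\Lambda(h_0+i+2)$ is at least $1/Y$. Every quadratic $q$ satisfies

$$q(i+\tfrac12)=\tfrac38q(i)+\tfrac34q(i+1)-\tfrac18q(i+2).$$

Applying this to $F_i\circ\gamma$ and using (4.2) gives

$$F_i\big(\gamma(i+\tfrac12)+w\big)\le\tfrac54\eta'+2\eta'-\frac1{8Y}<0,$$

because $26\eta'Y\le416\cdot7^3/70^3<1$.

**Counting crossings.** The curve $\gamma+w$ thus meets the boundary of $K$ at $2(N-1)$ distinct parameter values. Let $g\neq0$ have degree $r$ and vanish on the boundary of $Q$. In the original coordinates, the polynomial $\widehat g(z,t)=t^{r+1}g(z/t)$ has degree $r+1$ and vanishes on the boundary of $K$. Choose $w$ so that $\widehat g(\gamma(0)+w)\ne0$. The restriction of $\widehat g$ to the curve is then a nonzero polynomial of degree at most $2(r+1)$. Hence $N\le r+2$.

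Finally, the cut polytope of $K_{n+1}$ is linearly isomorphic to $\mathrm{COR}_n$ [4]. Also $\mathrm{COR}_n$ is a projection of a face of a traveling salesman polytope on $O(n^2)$ cities [8]. The preimage of a face in a lift is an affine slice, so Lemma 4.1 transfers the bound. $\square$

## 5 Averages over tables

We return to matching and prepare the proof of Theorem 1.5. We need two tools: a smoothing estimate for many cells, and an extrapolation rule that uses only odd integers.

Let $\omega=(C_1,\dots,C_m)$ be a uniform ordered partition of $[n]$ with prescribed cell sizes. The *table* of a vector in $\mathbb R^{E_n}$ is the vector in $\mathbb R^{E_m}$ of its total weights between distinct cells. A table is *admissible* if it belongs to a perfect matching. For admissible $H$, let $(T_Hf)(\omega)$ be the average of $f$ over perfect matchings with table $H$. Let $\mathcal P_d$ be the span of products of at most $d$ edge indicators.

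**Lemma 5.1 (Smoothing with one large cell).**

1. *For $f\in\mathcal P_d$ and fixed $\omega$, the values $(T_Hf)(\omega)$ are given by a polynomial in $H$ of total degree at most $d$.*
2. *If $n$ exceeds an absolute constant, $n-|C_m|\le n/128$ and $f\perp\mathcal P_d$, then every admissible $H$ satisfies*
$$\mathbb E_\omega|T_Hf|^2\le8\cdot3^{-d}\,\mathbb E_Mf(M)^2.$$

*Proof.* The first assertion is the containment count in [15, Equation (A.8)], which holds for any number of cells. The probability of containing a given matching with $j$ edges is a constant times a product of falling factorials, of total degree $j$, in the edge counts between and within cells. The counts within cells are affine functions of $H$.

For the second assertion, let $M(\pi)$ pair $\pi(2i-1)$ with $\pi(2i)$, for $\pi\in S_n$, and put $\phi(\pi)=f(M(\pi))$. For a set $I$ of positions, define

$$V(I)=\mathbb E\,\big|\mathbb E[\phi\mid\pi|_I]\big|^2.$$

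A matching with table $H$ has some number $t\le n/128$ of edges not contained in $C_m$. Choose a partition $\omega_0$ of the positions at which the standard pairing has table $H$, with all positions outside $[2t]$ in the last cell. The pair $(\pi\omega_0,M(\pi))$ is uniform among pairs with table $H$, and $\pi\omega_0$ is determined by $\pi|_{[2t]}$. Hence $\mathbb E|T_Hf|^2\le V([2t])$.

The function $V$ increases under inclusion and is invariant under permutations of the standard pairs. Let $I$ be a uniform set of size $s=\lfloor n/4\rfloor$. It contains at most $n/8$ standard pairs, and for large $n$ their expected number is at least $n/40$. It therefore contains at least $t$ of them with probability at least $1/8$. Thus

$$\mathbb E|T_Hf|^2\le8\,\mathbb E_IV(I).\tag{5.1}$$

Conditioning on $\pi|_I$ averages over the pointwise stabilizer of $I$. The average of these projections over $I$ is central in the group algebra. By the branching rule [20], it acts on the component with diagram $\lambda$ by the scalar $f^{\lambda/(n-s)}/f^\lambda$, where the symbols count standard tableaux.

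Let $\nu$ be the part of $\lambda$ below its first row, and let $j=|\nu|$. The scalar is zero unless $j\le s$. In that case

$$f^{\lambda/(n-s)}\le\binom sjf^\nu,\qquad f^\lambda\ge\binom{n-j}jf^\nu.$$

For the first bound, choose and arrange the entries of $\nu$. For the second, place $1,\dots,j$ at the start of the first row and choose any $j$ remaining labels for $\nu$. The scalar is therefore at most $(s/(n-j))^j\le3^{-j}$.

It remains to exclude components with $j\le d$, as in [15, Lemma A.3]. Such a representation has a nonzero vector fixed by $S_{n-d}$. A function on matchings with this invariance depends only on the edges among $d$ fixed vertices, so it lies in $\mathcal P_d$. These representations therefore do not occur in $\mathcal P_d^\perp$. Since $f\mapsto\phi$ is an equivariant isometry, $\mathbb E_IV(I)\le3^{-d}\mathbb Ef^2$. Equation (5.1) completes the proof. $\square$

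**Lemma 5.2 (Extrapolation from odd integers).** *Let $d\ge2$, let $L\ge100$ be even, and put $W=1+Ld^2$. There is a signed measure $\beta$ on the odd integers in $[1,W]$ such that $\sum_z\beta(z)q(z)=q(0)$ for all polynomials $q$ of degree at most $d$, and*

$$\|\delta_1-\beta\|_1\le\frac{50}L,\qquad\sum_z|\beta(z)|(z-1)\le25.$$

*Here $\delta_1$ is the unit mass at one.*

*Proof.* Use Lagrange interpolation at the points $1+La$, for $a\in\{0,2\}\cup\{1,4,\dots,d^2\}$. For $a\ne0$,

$$La\,|\beta(1+La)|=\kappa_a\prod_{b\ne0,a}\Big(1+\frac1{Lb}\Big)\le1.03\,\kappa_a,\qquad\kappa_a=\prod_{b\ne0,a}\frac b{|b-a|}.$$

Direct calculation gives

$$\kappa_{i^2}=\frac2{|i^2-2|}\cdot\frac{2(d!)^2}{(d-i)!(d+i)!}\le\frac4{|i^2-2|},\qquad\kappa_2\le2\prod_{i\ge3}\frac{i^2}{i^2-4}=12.$$

These numbers sum to less than $21$, which proves the moment bound. The absolute mass away from one is consequently at most $25/L$. Since the signed total mass is one, the other bound follows. $\square$

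## 6 From matching lifts to matching slices

We now extract the affine part of the table polynomial. Lemma 5.2 expresses each higher difference as a signed combination of points of $K$ with small total table weight. Adding these points with the absolute values of their coefficients dominates all higher differences at once.

*Proof of Theorem 1.5.* Choose $G_M\in Q\times\{1\}$ over each perfect matching, and use the coordinates of Lemma 4.2. Let $\mathbf e$ be the sum of the basis vectors.

Let $L$ be the least even integer at least $1400m^5/\varepsilon$, and put $\theta=50/L$. Let $d\ge2$ be the least integer for which

$$\eta:=\big(200\,m^m(D+1)3^{-d}\big)^{1/2}\le\frac{\varepsilon}{(D+1)n}.$$

Since (1.2) gives $\varepsilon\ge1/n$, we have $d=O(m\log m+\log(Dn))$. Put $W=1+Ld^2$. For a large enough constant $C$, (1.2) gives $mW\le n/128$.

Use $m-1$ cells of size $W$ and a last cell containing the remaining vertices. All cell sizes are odd. A table is then admissible whenever it is supported on a perfect matching of $K_m$ and has odd entries at most $W$ on that matching. For such a table, put $\Lambda(H)=(T_HG)(\omega)\in K$.

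**Signed measures for differences.** Let $\beta$ be the measure of Lemma 5.2. For each matching $J$ of $K_m$, choose a perfect matching containing it. Let $c_J$ be the product measure on tables that uses $\delta_1-\beta$ on the edges of $J$, uses $\beta$ on the other edges of the chosen perfect matching, and sets all remaining entries to zero.

For every polynomial $q$ of total degree at most $d$,

$$\sum_Hc_J(H)q(H)=\sum_{I\subseteq J}(-1)^{|J\setminus I|}q(\mathbf 1_I).\tag{6.1}$$

Both $\beta$ and $\delta_1-\beta$ have absolute first moment at most $27$, and $(1+\theta)^{m/2}\le2$. Hence $\|c_J\|_1\le2\theta^{|J|}$, and

$$\sum_{|J|\ge2}\sum_H|c_J(H)|\,\|H\|_1\le\sum_{j\ge2}\Big(\frac{m^2}2\Big)^j27m\,\theta^{j-1}\le14m^5\theta\le\frac\varepsilon2.\tag{6.2}$$

**Choosing the partition.** Put $A_J=\sum_Hc_J(H)\Lambda(H)$. For a perfect matching $X$ of $K_m$, Equation (6.1) shows that the measure

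$$\sum_{J\subseteq X}c_J-\delta_{\mathbf 1_X}$$

annihilates all polynomials of degree at most $d$. Its $\ell_1$ norm is at most five.

Decompose each coordinate of $G$ into its part in $\mathcal P_d$ and its orthogonal part. Lemma 5.1 gives

$$\mathbb E_\omega\Big\|\sum_{J\subseteq X}A_J-\Lambda(\mathbf 1_X)\Big\|_2^2\le200(D+1)3^{-d}.$$

There are at most $m^m$ choices of $X$. We can therefore fix $\omega$ so that

$$\Big\|\sum_{J\subseteq X}A_J-\Lambda(\mathbf 1_X)\Big\|_\infty\le\eta\qquad\text{for every }X.\tag{6.3}$$

**The affine map.** Define

$$B=\sum_{|J|\ge2}\sum_H|c_J(H)|\Lambda(H),\qquad\widehat\Psi(x)=A_\varnothing+\sum_{e\in E_m}x_eA_{\{e\}}+B+\eta\mathbf e.$$

For each perfect matching $X$,

$$\widehat\Psi(\mathbf 1_X)=\Big(\sum_{J\subseteq X}A_J+\eta\mathbf e\Big)+\Big(B-\sum_{J\subseteq X,\ |J|\ge2}A_J\Big).$$

The first term lies in $K$ by (6.3). The second is a nonnegative combination of the points $\Lambda(H)$, so it also lies in $K$.

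Consider the linear map that sends a vector of $\mathbb R^{D+1}$ to the table of its projection together with its height. It sends $\Lambda(H)$ to $(H,1)$. By (6.1), it sends $A_\varnothing$ to $(0,1)$ and $A_{\{e\}}$ to $(\mathbf 1_{\{e\}},0)$. It therefore sends $\widehat\Psi(x)$ to $(x+z,t_0)$, where $z\ge0$ and $t_0\ge1$ are independent of $x$. By (6.2),

$$\|z\|_1\le\varepsilon/2+\eta(D+1)n/2\le\varepsilon.$$

Define $\Psi$ by $\widehat\Psi(x)=t_0(\Psi(x),1)$. This map is affine and injective, and it sends $P_m$ into $Q$.

If $\Psi(x)\in Q$, then $(x+z)/t_0$ is the table of a point of $P_n$. A union of an odd number of cells has odd size, so this table satisfies (1.1). It follows that $x_e\ge-\varepsilon$ for all $e$, and $x(\delta(U))\ge t_0-\varepsilon\ge1-\varepsilon$ for all odd $U$. $\square$

*Proof of Corollary 1.6.* Put $\ell=\lfloor n^{1/10}\rfloor$, $m=4\ell+6$ and $\varepsilon=1/(4\ell)$. The right side of (1.2) is $O(\ell^9\log^2\ell)$, so Theorem 1.5 applies for large $n$.

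**A slice close to a cross-polytope.** Divide the vertices of $K_m$ into two triples $S,S'$ and $\ell$ blocks of size four. For $a,b\in\mathbb R^\ell$, spread weight $a_i$ uniformly between $S$ and block $i$, and weight $b_i$ uniformly between block $i$ and $S'$. Give zero weight to all other edges between parts. Within each part, use the uniform weight determined by the degree equations. This defines an affine map $x(a,b)$.

If one pair $(a_i,b_i)$ is $(1,1)$, $(3,1)$ or $(1,3)$ and the others vanish, then $x(a,b)$ is an average of perfect matchings. By convexity, $x(a,b)\in P_m$ whenever $a,b>0$, all ratios $a_i/b_i$ lie in $[1/3,3]$, and $\sum_i\min(a_i,b_i)=1$. For arbitrary $a,b$, that sum is the weight of an odd cut: take $S$ together with the blocks where $b_i\le a_i$.

For $t\in\mathbb R^\ell$, set

$$a_i=\frac{1+\varepsilon}\ell+\varepsilon t_i,\qquad b_i=\frac{1+\varepsilon}\ell-\varepsilon t_i.$$

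The cut then has weight $1+\varepsilon-\varepsilon\|t\|_1$. Thus the set of $t$ with $\Psi(x(a,b))\in Q$ contains all signed unit vectors $\pm e_i$, and lies in $\{\|t\|_1\le2\}$. In particular, for every sign vector $\sigma$, the point $3\sigma/\ell$ violates some constraint.

**One constraint excludes few sign vectors.** Let $g$ be one of the defining polynomials, restricted to this slice. It is convex and nonpositive on the unit $\ell_1$ ball. If $g(0)=0$, it vanishes identically. Otherwise scale it so that $g(0)=-1$, and let $v$ be its gradient at zero. Convexity gives $|v_i|\le1$. The convex polynomial

$$G(t)=g(t)+1-\langle v,t\rangle$$

is nonnegative, vanishes at zero, and satisfies $G(\pm e_i)\le2$.

We have $0\le G(\lambda t)\le G(t)$ for $0\le\lambda\le1$. Chebyshev's growth bound therefore gives $G(\lambda t)\le4G(t)$ for $1\le\lambda\le1+p^{-2}$. For $|u|\le1/(2p^2)$, convexity now yields

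$$1+G(t+ue_i)\le1+G\big(t/(1-|u|)\big)+2|u|\le4(1+G(t)).$$

Apply Bernstein's derivative inequalities at the midpoint of this interval. They show that $\psi=\log(1+G)$ satisfies, everywhere,

$$|\partial_i\psi|\le8p^3,\qquad\partial_i^2\psi\le16p^6.$$

Let $t=3\sigma/\ell$ with $\sigma$ uniform. Adding the coordinates one at a time gives $\mathbb E\psi(t)\le72p^6/\ell$. If this bound exceeds $1/5$, the corollary already holds. Otherwise McDiarmid's inequality gives

$$\Pr[G(t)>1/2]\le e^{-c_1\ell/p^6}$$

for an absolute constant $0<c_1\le1/72$. Hoeffding's inequality gives $\Pr[\langle v,t\rangle>1/2]\le e^{-\ell/72}$. One of these events occurs whenever $g(t)>0$. Summing over the $s$ constraints yields $1\le2s\,e^{-c_1\ell/p^6}$, as required. $\square$
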